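# Optimal Online Experimental Design Using Sequential Exploration Games

Claude

*Autonomous unpublished manuscript*

***Abstract.*** We study experimental design when accuracy requirements arrive one at a time. A learner can measure an unknown vector in $\mathbb{R}^d$ along any of $K$ known arms. It must meet each requirement before seeing the next, and it is compared with the cheapest design chosen in hindsight. Known methods give competitive ratio $O(\min\{d,\log K\})$. We show that the optimal ratio is $\Theta(\min\{\sqrt d,\log K\})$ for all $d$ and $K$. Our algorithm, the *Phased Online Design Game* (PODGE), is deterministic and accepts any convex, monotone requirement on the information matrix. It extends to online covering over any cone, with ratio $O(\sqrt\nu)$ for barrier parameter $\nu$. A matrix tracking rule turns its designs into whole measurements at an additive cost of $O(d)$, however many arms there are. As a consequence, we determine up to constants, at high confidence, the price of answering a stream of best-item identification tasks online in a linear bandit.

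## 1 Introduction

Deciding what to measure is one of the oldest problems in statistical learning. In optimal experimental design [20], a learner is given a set of possible measurements and an accuracy goal, and seeks the cheapest allocation that meets the goal. Such allocations also govern the sample complexity of pure exploration in linear bandits [11, 22].

Frequently the goals are not all known at the start. Test points reach a predictor one by one, or a laboratory answers a series of questions about the same system. Measurements taken for one question remain available for later ones. A learner that sees all the questions can choose measurements that serve many of them at once. The *competitive ratio* is the factor lost by a learner that sees them in sequence.

Two guarantees are available for this problem. The theorem of Kiefer and Wolfowitz [15] gives ratio $O(d)$ with a fixed allocation. Algorithms for online linear and semidefinite covering [6, 10] give $O(\log K)$. For factorial designs, continuous domains and other large arm sets, neither is better than linear in $d$. To our knowledge, it has been open whether a sublinear ratio is possible for every arm set, and what the optimal ratio is.

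In this paper we show that it is $\Theta(\min\{\sqrt d,\log K\})$. We start from an idea of Zaki, Mohan and Gopalan [25]. They replace a design oracle by a repeated game whose moves are the measurements themselves, and they stop the game once the accumulated information suffices. Such a procedure never retracts a measurement, so it can continue when a new requirement arrives. We give the game a different opponent, which exhibits the hindsight solution that our measurements cover worst. After a suitable opening purchase, this game ends within $O(\sqrt d)$ moves, regardless of the number of arms or requirements.

### 1.1 Related Work

Online set cover was introduced by Alon et al. [3]. Buchbinder and Naor [6] give ratio $O(\log K)$ for fractional covering with $K$ variables, and Elad, Kale and Naor [10] extend this to semidefinite constraints. The $O(\log K)$ half of our upper bound is their method, and we claim no novelty for it. For set cover on $N$ elements, Jia et al. [13] obtain ratio $O(\sqrt{N\log N})$ by treating large and small sets differently. Our bound has a similar balance, but it depends on a dimension instead of a number of elements. Convex body chasing in general norms [21] has ratio linear in the dimension. Eghbali, Saunderson and Fazel [9] study the complementary design problem, in which experiments arrive online and the criterion is fixed. Nikolov, Tang and Ullman [19] grow a matrix to dominate arriving rank-one matrices, and obtain a polylogarithmic ratio when only its final largest diagonal entry is charged. Our lower bound shows that charging for each measurement is much harder. Finally, tracking rules in bandits [7, 8, 25] control each arm separately, with total overhead that grows with $K$, while the $K$-free rounding of Allen-Zhu et al. [2] is for a design given in advance.

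Table 1 summarizes the guarantees.

## 2 Problem Statement and Notation

The arm set $\mathcal X=\{x_1,\dots,x_K\}$ is known and spans $\mathbb R^d$. A *design* is a vector $n\in\mathbb R_+^K$. Its cost is $|n|=\sum_k n_k$ and its information matrix is $V(n)=\sum_k n_kx_kx_k^T$. We write $\succeq$ for the positive semidefinite (PSD) order and $\|y\|_A=\sqrt{y^TAy}$.

A *requirement* is a nonempty, closed, convex set $F$ of PSD matrices such that $V\in F$ and $V'\succeq V$ imply $V'\in F$. The basic example is a *target* $z\in\mathbb R^d$, which stands for $\{V:V\succeq zz^T\}$. For invertible $V$ this says $\|z\|_{V^{-1}}\le1$, so that least squares predicts along $z$ with variance at most one. Thresholds on the A-, D- and E-criteria are also requirements.

In round $t$ the learner receives $F_t$. It must choose a design $n_t\ge n_{t-1}$, starting from $n_0=0$, with $V(n_t)\in F_{\le t}:=F_1\cap\dots\cap F_t$. We say that it *buys* $n_t-n_{t-1}$. Let
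$$\mathrm{OPT}_t=\min\{|n|:V(n)\in F_{\le t}\}.$$
The learner is *$\Gamma$-competitive* if $|n_t|\le\Gamma\cdot\mathrm{OPT}_t$ for every sequence and every $t$. For a randomized learner we use $\mathbb E|n_t|$ and fix the sequence in advance. Unequal prices for fractional designs can be absorbed by rescaling the arms.

We also consider a statistical version. Pulling $x\in\mathcal X$ returns $x^T\theta^*$ plus independent $\mathcal N(0,1)$ noise, where $\theta^*$ is unknown. A *task* is a finite set $Z_t\subset\mathbb R^d$ with a unique maximizer $z_t^*$ of $z^T\theta^*$. The learner must name $z_t^*$ before it sees $Z_{t+1}$. It is *$\delta$-correct* if, on every instance, it ever answers wrongly with probability at most $\delta$. Let $\tau_m$ be the number of pulls used on the first $m$ tasks. With $\Delta_t(z)=(z_t^*-z)^T\theta^*$, define
$$\rho_m=\min\Big\{|n|:\ V(n)\succeq\frac{(z_t^*-z)(z_t^*-z)^T}{\Delta_t(z)^2}\ \text{ for all }t\le m,\ z\in Z_t\setminus\{z_t^*\}\Big\}.$$
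The change-of-measure argument of [11, 22] gives $\mathbb E\tau_m\ge\rho_m\ln\frac1{2.4\delta}$, even for a learner that is shown all tasks in advance.

| Method | Competitive ratio | Remarks |
|---|---|---|
| Fixed D-optimal allocation [15] | $O(d)$ | No fixed allocation is better (Sec. 6) |
| Cheapest repair in each round | $\Omega(d)$ | Sec. 6 |
| Online covering [6, 10] | $O(\log K)$ | Unbounded for infinite arm sets |
| PODGE (this paper) | $O(\min\{\sqrt d,\log K\})$ | Deterministic, all requirements |
| Lower bound (this paper) | $\Omega(\min\{\sqrt d,\log K\})$ | Randomized learners, targets only |

*Table 1: Worst-case competitive ratios with $K$ arms in dimension $d$.*

## 3 Overview of Algorithmic Techniques

Our algorithm combines two earlier ideas, which we recall first.

**Building a design by playing a game: Zaki et al. [25].** Their algorithm PELEG, which builds on Degenne et al. [7], runs exponential weights over the arms. An opponent replies with the alternative parameter that is hardest to rule out. The learner's moves are converted into pulls by tracking, and play stops when the information matrix passes a test. PELEG knows its alternatives at the start of each phase. However, the argument behind such a game only needs the opponent's replies to be valid constraints on the optimal design. This remains true when constraints arrive over time. Exponential weights then gives ratio $O(\log K)$, where the logarithm is the cost of starting from uniform weights.

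**The equivalence theorem: Kiefer and Wolfowitz [15].** Let $w^D$ maximize $\ln\det V(w)$ over designs of cost one. First-order optimality gives
$$\operatorname{tr}\big(V(w^D)^{-1}V(n)\big)\le d\,|n|\qquad\text{for every design }n.\tag{1}$$
Hence buying $dg\cdot w^D$ dominates every design of cost $g$, which yields ratio $O(d)$. This use of (1) is wasteful, since it bounds the largest eigenvalue by the trace. If we buy only $\sqrt d\,g\cdot w^D$, then a design of cost $g$ can exceed ours in at most $\sqrt d$ dimensions. We do not know which dimensions these are, and the game must remove them at a cost of $O(g)$ each.

## 4 Algorithm and Competitive Ratio Bound

PODGE is given as Algorithm 1. It works in phases. A phase has a budget $g\ge\mathrm{OPT}_t$, and $A$ denotes the information bought during the phase. The *candidates*
$$\mathcal C=\{V(n):|n|\le g\}\cap F_{\le t}$$
are the hindsight solutions that are still possible. There are three ingredients.

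- **The game.** The opponent picks a candidate $U'$ and earns $\operatorname{tr}(A^{-1}U')$. The learner buys the candidate $U$ that maximizes $\det(A+U)$. After this move, $U$ itself is a best reply for the opponent, so the learner has just bought the worst-covered candidate.
- **The stopping rule.** The learner moves only while $A\notin F_{\le t}$. In that case no candidate is dominated by $A$, and this forces progress.
- **Tracking.** When whole pulls are needed, we keep the surplus $S$ of pulled information over bought information. After a burn-in, we pull any arm with $\|x\|^2_{S^{-1}}>\eta$. Appendix B.1 gives the details.

> **Algorithm 1: Phased Online Design Game (PODGE)**
>
> 1. **Input:** $\mathcal X$. Compute $w^D$ and set $g\leftarrow0$.
> 2. **For** $t=1,2,\dots$, receive $F_t$. If $\mathrm{OPT}_t=0$, buy nothing. Otherwise run steps 3–5.
> 3. **If** $\mathrm{OPT}_t>g$, start a new phase: set $g\leftarrow2\,\mathrm{OPT}_t$, buy $\sqrt{2d}\,g\,w^D$, and set $A\leftarrow\sqrt{2d}\,g\,V(w^D)$.
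> 4. Set $\mathcal C\leftarrow\{V(n):|n|\le g\}\cap F_{\le t}$.
> 5. **While** $A\notin F_{\le t}$: let $U\leftarrow\arg\max_{U\in\mathcal C}\ln\det(A+U)$, buy a design of cost at most $g$ with information $U$, and set $A\leftarrow A+U$.

When $16\ln(2K)<12\sqrt d$, the purchases in each phase are made instead by the exponential weights routine of Appendix B.2. Throughout the paper,
$$\Gamma:=\min\{12\sqrt d,\ 16\ln(2K)\}.$$
Our main result is the following pair of bounds.

**Theorem 1 (Competitive ratio of PODGE).** *PODGE is $\Gamma$-competitive. With tracking at any level $\eta\in(0,\frac14]$, it meets the first $t$ requirements using at most*
$$(1+4\eta)\,\Gamma\cdot\mathrm{OPT}_t+\frac{4d}{\eta}\ln\frac1\eta$$
*whole pulls. Both claims hold for adaptively chosen requirements.*

**Theorem 2 (Lower bound).** *Let $d\ge4$ and $K\ge16$. There is a set of at most $K$ arms in dimension at most $d$ on which every learner, randomized or not, has competitive ratio at least $\frac16\min\{\sqrt d,\log_4K\}$. This holds even if all requirements are targets.*

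**Note 1.** For targets, computing $\mathrm{OPT}_t$ is a semidefinite program and step 5 is a concave determinant maximization. Exact maximization is not needed. If $\max_{U'\in\mathcal C}\operatorname{tr}((A+U)^{-1}(U'-U))\le\frac14$, then Lemma 1 below holds with $\frac14$ in place of $\frac12$. The ratio $12\sqrt d$ also holds for infinite compact arm sets, with finitely supported designs, because $\{V(n):|n|\le g\}$ is still compact and convex.

**Note 2.** An additive term cannot circumvent Theorem 2, since multiplying the targets by $c$ multiplies all costs by $c^2$. For whole pulls, an additive $d$ is unavoidable against $\mathrm{OPT}_t$. Indeed, $d$ linearly independent targets need $d$ pulls, however short they are.

The argument is not specific to matrices. Let $\mathcal K$ be a proper cone, that is, one that is closed, convex and pointed with nonempty interior. Let $M_1,\dots,M_K\in\mathcal K$ be known, with $\sum_kM_k$ in the interior, and put $V(n)=\sum_kn_kM_k$. A requirement is now a nonempty closed convex set $F\subseteq\mathcal K$ with $F+\mathcal K\subseteq F$.

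**Theorem 3 (General cones).** *If $\mathcal K$ has a logarithmically homogeneous self-concordant barrier with parameter $\nu$, then there is a deterministic $12\sqrt\nu$-competitive learner. In particular:*

*(a) Online covering with known $d\times d$ PSD matrices $M_k$ of any rank has ratio at most $12\sqrt d$.*

*(b) Suppose $M_k\in\mathbb R^r$ are known, and satisfiable constraints $\sum_k\langle a_t,M_k\rangle n_k\ge1$ with nonnegative coefficients arrive online. Then ratio $12\sqrt r$ is achievable. This includes fractional online set cover on a known set system whose incidence matrix has rank $r$.*

With a prior, the dimension can be replaced by $\gamma(B):=\max_{|n|\le B}\ln\det(I+V(n))$, a continuous version of the information gain of [23].

**Corollary 1.** *Let $\mathrm{OPT}_t$ be the least cost for which $I+V(n)\in F_{\le t}$. There is a learner that maintains $2(I+V(n_t))\in F_{\le t}$ and satisfies $|n_t|\le12\sqrt{\max\{1,\gamma(|n_t|)\}}\cdot\mathrm{OPT}_t$.*

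Finally, the same ratio governs streams of tasks, where the requirements depend on the unknown $\theta^*$.

**Theorem 4 (Sample complexity of task streams).**

*(a) There is a $\delta$-correct learner such that, with probability at least $1-\delta$, for all $m$,*
$$\tau_m=O\Big(\Gamma\rho_m\big[\ln\tfrac1\delta+d\ln(2+\Gamma\rho_m)\big]+d\Big).$$
*The tasks may be chosen adaptively.*

*(b) Suppose the tasks are fixed in advance, have at most $Z$ items, and have nonzero gaps in $[\Delta_{\min},1]$. Let $L=1+\lfloor\log_2(1/\Delta_{\min})\rfloor$. There is a $\delta$-correct learner such that, with probability at least $1-\delta$, for all $m$,*
$$\tau_m=O\Big(L\big[\Gamma\rho_m\ln\tfrac{2LmZ}{\delta}+d\big]\Big).$$

*(c) Let $\delta<\frac14$. On the arm set of Theorem 2, every $\delta$-correct learner has an instance on which, with probability at least $\frac14$,*
$$\tau_m\ge\tfrac1{26}\min\{\sqrt d,\log_4K\}\,\rho_m\ln\tfrac1{4\delta}.$$

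Parts (a) and (c) agree up to a constant as $\delta\to0$. Parts (b) and (c) agree up to logarithmic factors and the additive term for $\delta\le\frac18$.

## 5 Sketch of Competitive Analysis

The upper bound has two parts: every move makes progress, and little progress is needed. Both are measured by the opponent's best payoff,
$$\Psi(A,\mathcal C):=\max_{U'\in\mathcal C}\operatorname{tr}(A^{-1}U').$$

**1. Progress in each move.**

**Lemma 1 (Key Lemma).** *Let $A\succ0$. Let $\mathcal C$ be a nonempty compact convex set of PSD matrices, none of which is $\preceq A$. If $U$ maximizes $\ln\det(A+U)$ over $\mathcal C$, then $\Psi(A+U,\mathcal C)\le\Psi(A,\mathcal C)-\frac12$.*

*Proof sketch.* By convexity of $\mathcal C$, the opponent's best reply after the move is $U$. Buying $U$ changes each eigenvalue $\mu$ of $U$ relative to our information into $\mu/(1+\mu)$. Some eigenvalue exceeds one, and that eigenvalue falls by more than $\frac12$.

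**2. Bounding the cost of a phase.**

**Lemma 2 (Phase cost bound).** *In a phase of Algorithm 1 with budget $g$, step 5 makes at most $\sqrt{2d}$ purchases in total. The phase costs at most $2\sqrt{2d}\,g$.*

By (1), the opening purchase makes $\Psi\le\sqrt{d/2}$. New requirements only shrink $\mathcal C$, so they never increase $\Psi$. This is why the number of rounds does not appear in the bound.

**3. The matching lower bound.** The usual hard instance for online covering reveals a hidden string one bit per round [3, 6]. It needs one coordinate for each prefix, so $D$ rounds need dimension about $2^D$. We index coordinates by the time and the last $\log_2D$ bits only. The chance that a purchase helps a later round still halves with each round, until it reaches $1/D$. This gives ratio $\Omega(D)$ with $d=D^2$ and $\log K=O(D)$ simultaneously. A Hadamard matrix turns each set of the covering instance into rank-one arms.

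## 6 Examples

We illustrate the bounds on three arm sets. All statements here are exact calculations.

**Setting 1: Standard basis.** Let $\mathcal X=\{e_1,\dots,e_d\}$. Any fixed allocation puts weight at most $1/d$ on some $e_i$. The single target $e_i$ then costs it at least $d$, while $\mathrm{OPT}=1$.

**Setting 2: Factorial design with tempting arms.** Let $\mathcal X=\{\pm1\}^d\cup\{2e_1,\dots,2e_d\}$, with targets $e_1,\dots,e_d$. In round $t$, the unique cheapest repair is mass $\frac14$ on $2e_t$. The myopic learner therefore pays $d/4$. The uniform design on $\{\pm1\}^d$ has information $I$ and costs one.

**Setting 3: Plain factorial design.** Let $\mathcal X=\{\pm1\}^d$ with $d=s^2$, and split the coordinates into $s$ blocks of size $s$. The target $z_t$ has independent uniform signs on block $t$ and is zero elsewhere. The uniform design on the arms $\sum_t\pm z_t$ has information $\sum_tz_tz_t^T$, so $\mathrm{OPT}\le1$.

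Suppose an online learner spends $c_t$ in round $t$. It needs $z_t^TV(n_t)z_t\ge s^2$. An arm $x$ bought before round $t$ has $\mathbb E(x^Tz_t)^2=s$, and every arm has $(x^Tz_t)^2\le s^2$. Hence $s^2\le s^2\,\mathbb Ec_t+s\sum_{r<t}\mathbb Ec_r$. Summing over $t$ gives $\sum_t\mathbb Ec_t\ge s/2$. The optimal ratio for this arm set thus lies between $\sqrt d/2$ and $12\sqrt d$, whereas both earlier guarantees are linear in $d$.

## 7 Concluding Remarks

We have determined the competitive ratio of online experimental design up to a constant factor, by building the design through a game against the possible hindsight solutions. Several questions remain. Our constants are not sharp. For whole pulls we allow an additive $O(d)$, and we do not know the best ratio against the integer optimum without it. Theorem 3(b) uses a barrier that we do not claim to evaluate efficiently. It would also be useful to characterize the best ratio for each individual arm set.

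**Broader Impact.** This work is theoretical. It may help reduce the cost of repeated experimentation, but its statistical guarantees rely on a correct and unchanging linear model.

## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] Z. Allen-Zhu, Y. Li, A. Singh, Y. Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. *Math. Programming*, 2021.

[3] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, J. Naor. The online set cover problem. *SIAM J. Computing*, 2009.

[4] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Computing*, 2012.

[5] A. Bhaskara, S. Mahabadi, A. Vakilian. Tight bounds for volumetric spanners and applications. NeurIPS, 2023.

[6] N. Buchbinder, J. Naor. Online primal-dual algorithms for covering and packing. *Math. of Operations Research*, 2009.

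[7] R. Degenne, W. Koolen, P. Ménard. Non-asymptotic pure exploration by solving games. NeurIPS, 2019.

[8] R. Degenne, H. Shao, W. Koolen. Structure adaptive algorithms for stochastic bandits. ICML, 2020.

[9] R. Eghbali, J. Saunderson, M. Fazel. Competitive online algorithms for resource allocation over the positive semidefinite cone. *Math. Programming*, 2018.

[10] N. Elad, S. Kale, J. Naor. Online semidefinite programming. ICALP, 2016.

[11] T. Fiez, L. Jain, K. Jamieson, L. Ratliff. Sequential experimental design for transductive linear bandits. NeurIPS, 2019.

[12] R. Hildebrand. Canonical barriers on convex cones. *Math. of Operations Research*, 2014.

[13] L. Jia, G. Lin, G. Noubir, R. Rajaraman, R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. STOC, 2005.

[14] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

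[15] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canadian J. Math.*, 1960.

[16] V. Madan, M. Singh, U. Tantipongpipat, W. Xie. Combinatorial algorithms for optimal design. COLT, 2019.

[17] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[18] Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, 1994.

[19] A. Nikolov, H. Tang, J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. STOC, 2026. arXiv:2605.08358.

[20] F. Pukelsheim. *Optimal Design of Experiments.* SIAM, 2006.

[21] M. Sellke. Chasing convex bodies optimally. SODA, 2020.

[22] M. Soare, A. Lazaric, R. Munos. Best-arm identification in linear bandits. NeurIPS, 2014.

[23] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. ICML, 2010.

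[24] H. Wynn. The sequential generation of D-optimum experimental designs. *Ann. Math. Statistics*, 1970.

[25] M. Zaki, A. Mohan, A. Gopalan. Explicit best arm identification in linear bandits using no-regret learners. arXiv:2006.07562, 2020.

## A Glossary of symbols

1. $V(n)$, $|n|$: information matrix and cost of the design $n$.
2. $F_{\le t}$, $\mathrm{OPT}_t$: the first $t$ requirements and the least cost of meeting them.
3. $g$, $A$, $\mathcal C$: budget, purchased information and candidates in the current phase.
4. $\Psi(A,\mathcal C)$: the opponent's best payoff.
5. $S$, $\eta$: surplus matrix and level of the tracking rule.
6. $\tau_m$, $\rho_m$: pulls used on, and offline complexity of, the first $m$ tasks.

## B Technical lemmas

### B.1 Tracking lemma

The rule applies Wynn's greedy step [24] to the surplus matrix, which acts as a barrier in the spirit of [4]. The burn-in is the local search of [5, 16].

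*Burn-in.* Let $p=d+\lceil2d/\eta\rceil$. Start with any $p$ arms $y_1,\dots,y_p$ that span $\mathbb R^d$, with repetitions allowed. While replacing one of them by an arm of $\mathcal X$ multiplies $\det\sum_iy_iy_i^T$ by more than $1+d/p$, make the replacement. Pull the final $p$ arms and set $S=S_0=\sum_iy_iy_i^T$.

*Tracking.* Split each purchase into pieces $w$ with $|w|\le1$. For each piece, set $S\leftarrow S-V(w)$. Then, while some arm has $\|x\|^2_{S^{-1}}>\eta$, pull it and set $S\leftarrow S+xx^T$.

**Lemma 3.** *Let $\eta\le\frac14$. Every arm satisfies $\|x\|^2_{S_0^{-1}}\le\eta$. After purchases totalling $n$ have been tracked, the pull counts $N$ satisfy $V(N)\succ V(n)$ and*
$$|N|\le(1+4\eta)|n|+\frac{4d}\eta\ln\frac1\eta .$$
*For $\eta=\frac14$ this is at most $2|n|+23d$.*

*Proof.* The local search ends because the determinant increases and there are finitely many lists. Write $\ell(x)=\|x\|^2_{S_0^{-1}}$. Replacing $y_i$ by $x$ would multiply the determinant by
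$$(1+\ell(x))(1-\ell(y_i))+(x^TS_0^{-1}y_i)^2\le1+d/p .$$
Sum over $i$ and use $\sum_i\ell(y_i)=d$. This gives $(1+\ell(x))(p-d)\le p+d$, so $\ell(x)\le2d/(p-d)\le\eta$.

Before each piece $w$, every arm has $\|x\|^2_{S^{-1}}\le\eta$. The eigenvalues $\mu_i\ge0$ of $S^{-1}V(w)$ therefore sum to at most $\eta|w|<1$. So $S$ stays positive definite, and its determinant is multiplied by
$$\prod_i(1-\mu_i)\ge1-\eta|w|\ge(1-\eta)^{|w|}.$$
Each pull multiplies $\det S$ by more than $1+\eta$.

Consider any moment at which pieces of total cost $T$ have been subtracted and $P$ pulls have been made after the burn-in. Then $\operatorname{tr}(S_0^{-1}S)\le d+\eta P$, so the AM–GM inequality gives $\det S/\det S_0\le(1+\eta P/d)^d$. Hence
$$P\ln(1+\eta)\le T\ln\frac1{1-\eta}+d\ln\Big(1+\frac{\eta P}d\Big).$$
For $u\ge0$ and $0<c\le1$, the inequality $\ln(c(1+u))\le c(1+u)-1$ gives
$$\ln(1+u)\le cu+\ln(1/c).\tag{2}$$
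Apply (2) with $c=\eta$, together with $\ln(1+\eta)\ge\eta-\eta^2/2$ and $-\ln(1-\eta)\le\eta+\eta^2$. We obtain
$$\eta\big(1-\tfrac32\eta\big)P\le\eta(1+\eta)T+d\ln\tfrac1\eta .$$
Thus $P\le(1+4\eta)T+\frac{8d}{5\eta}\ln\frac1\eta$, and in particular every loop ends. The burn-in adds $p\le\frac{5d}{2\eta}\le\frac{2d}\eta\ln\frac1\eta$ pulls. Finally, $S=V(N)-V(n)\succ0$. ∎

### B.2 Details of the exponential weights routine

This is the method of [6], written with a best-responding opponent as in [25]. At the start of a phase, set $v_k=g/K$ for all $k$. The purchases of the phase always total $2v$.

While $V(2v)\notin F_{\le t}$, the opponent supplies $a\in\mathbb R^K_+$ with
$$\langle a,2v\rangle<1\le\langle a,n\rangle\quad\text{for every design }n\text{ with }V(n)\in F_{\le t}.$$
The learner then sets $v_k\leftarrow v_ke^{ya_k}$ for all $k$, with $y>0$ chosen so that the new weights have $\langle a,v\rangle=1$.

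Such an $a$ exists by strict separation and rescaling. It is nonnegative because feasible designs stay feasible when increased. For a violated target $z$, one can take $a_k=(\lambda^Tx_k)^2/(\lambda^Tz)^2$ with $\lambda=V(2v)^{-1}z$. These gains have the same form as those of PELEG.

**Lemma 4.** *A phase of this routine costs at most $4g\ln(2K)$ and has at most $K\log_2(2K\ln(2K))$ steps.*

*Proof.* As the exponent of a step grows from $0$ to $y$, the total $|v|$ grows at rate $\langle a,v\rangle\le1$. Hence $|v|-g\le\sum y$, where the sum is over the steps so far. Let $n^*$ be optimal for the current requirements. Then $|n^*|\le g$, and $\langle a,n^*\rangle\ge1$ for every $a$ used so far. Therefore
$$|v|-g\le\sum y\,\langle a,n^*\rangle=\sum_kn_k^*\ln\frac{Kv_k}g\le g\ln\frac{K|v|}g .$$
With $u=|v|/g$, this gives $u-1\le\ln K+\ln u\le\ln(2K)+u/2-1$. So $u\le2\ln(2K)$, which proves the cost bound. Each step more than doubles $\langle a,v\rangle$, and hence more than doubles some $v_k$. Every $v_k$ stays in $[g/K,\,2g\ln(2K)]$, which bounds the number of steps. ∎

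## C Proof of Key Lemma

Since $\mathcal C$ is convex and $U$ is optimal, $\operatorname{tr}\big((A+U)^{-1}(U'-U)\big)\le0$ for all $U'\in\mathcal C$. Hence
$$\Psi(A+U,\mathcal C)=\operatorname{tr}\big((A+U)^{-1}U\big).$$
Let $\mu_1\ge\dots\ge\mu_d\ge0$ be the eigenvalues of $A^{-1/2}UA^{-1/2}$. Since $U\not\preceq A$, we have $\mu_1>1$. Therefore
$$\operatorname{tr}\big((A+U)^{-1}U\big)=\sum_i\frac{\mu_i}{1+\mu_i}=\operatorname{tr}(A^{-1}U)-\sum_i\frac{\mu_i^2}{1+\mu_i}\le\Psi(A,\mathcal C)-\frac12 .\qquad∎$$

## D Proofs of the upper bounds on the competitive ratio

**Proof of Lemma 2.** During the phase $\mathrm{OPT}_t\le g$, so $\mathcal C$ is nonempty, compact and convex. After the opening purchase, (1) gives
$$\Psi(A,\mathcal C)\le\frac{dg}{\sqrt{2d}\,g}=\sqrt{d/2}.$$
A new requirement shrinks $\mathcal C$ and cannot increase $\Psi$.

Whenever step 5 makes a purchase, $A\notin F_{\le t}$. No candidate $U'$ then satisfies $U'\preceq A$, since $U'\in F_{\le t}$ would imply $A\in F_{\le t}$. By Lemma 1, the purchase lowers $\Psi$ by at least $\frac12$. As $\Psi\ge0$, there are at most $\sqrt{2d}$ such purchases. Each costs at most $g$, and the opening purchase costs $\sqrt{2d}\,g$. ∎

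**Proof of Theorem 1.** By Lemmas 2 and 4, every round ends with the requirements met, and a phase with budget $g$ costs at most $\Gamma g/4$. Each budget is more than twice the previous one, and the current budget is at most $2\,\mathrm{OPT}_t$. The budgets thus sum to at most $4\,\mathrm{OPT}_t$, so $|n_t|\le\Gamma\cdot\mathrm{OPT}_t$. Lemma 3 gives the bound on whole pulls. All steps are deterministic and apply to every sequence, so adaptive choices are covered. ∎

**Proof of Theorem 3.** Let $f$ be the barrier. Write $G(A)=-\nabla f(A)$ and $r_A(U)=\langle\nabla^2f(A)U,U\rangle^{1/2}$. We use four standard facts, valid for $A\in\operatorname{int}\mathcal K$ and $U\in\mathcal K$. For the first two see [18, Sec. 2.3], and for the last two see [17, Theorems 4.1.5 and 4.1.7].

1. $\langle G(A),A\rangle=\nu$, and $G(cA)=G(A)/c$ for $c>0$.
2. $\langle G(A),U\rangle\ge0$.
3. If $r_A(U)\le1$, then $A-U\in\mathcal K$.
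4. $\langle G(A)-G(A+U),U\rangle\ge r_A(U)^2/(1+r_A(U))$.

Run Algorithm 1 with $-f$ in place of $\ln\det$ and $\nu$ in place of $d$. Put $\Psi(A,\mathcal C)=\max_{U'\in\mathcal C}\langle G(A),U'\rangle$, which is nonnegative by fact 2.

The design $w^D$ now minimizes $f(V(w))$ over the simplex. It exists because the uniform design maps to the interior and $f$ tends to infinity at the boundary. First-order optimality and fact 1 give $\langle G(V(w^D)),M_k\rangle\le\nu$ for all $k$. By fact 1 again, each phase opens with $\Psi\le\sqrt{\nu/2}$.

At a purchase $U$ in step 5, we have $A-U\notin\mathcal K$ as before. Fact 3 gives $r_A(U)>1$. First-order optimality and fact 4 then give
$$\Psi(A+U,\mathcal C)=\langle G(A+U),U\rangle\le\langle G(A),U\rangle-\tfrac12\le\Psi(A,\mathcal C)-\tfrac12 .$$
The proofs of Lemma 2 and Theorem 1 now yield ratio $8\sqrt{2\nu}\le12\sqrt\nu$.

For (a), restrict to the range of $\sum_kM_k$ and take $f=-\ln\det$, which has $\nu\le d$.

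For (b), consider the cone generated by the $M_k$, inside their span. Each $a_t$ is nonnegative on this cone, so it vanishes on the largest subspace contained in the cone. The quotient by that subspace is a proper cone $\mathcal K$ of dimension at most $r$, with $\sum_kM_k$ in its interior. The sets $\{V\in\mathcal K:\langle a_t,V\rangle\ge1\}$ are requirements. Every proper cone has a logarithmically homogeneous self-concordant barrier with parameter at most its dimension [12], so $\nu\le r$. ∎

**Proof of Corollary 1.** Use the same phases. For budget $g$, let $R=R(g)$ be the least number $R\ge1$ with $R^2\ge\gamma(Rg)$. It exists because $\gamma$ is continuous and grows logarithmically, and it is nondecreasing in $g$.

Open the phase by buying a design $n$ of cost $Rg$ that maximizes $\ln\det(I+V(n))$, and set $A=I+V(n)$. For $|n'|\le Rg$, first-order optimality and $\mu/(1+\mu)\le\ln(1+\mu)$ give
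$$\operatorname{tr}(A^{-1}V(n'))\le\operatorname{tr}(A^{-1}V(n))\le\gamma(Rg)\le R^2.$$
Let $\mathcal C=\{V(n'):|n'|\le g,\ I+V(n')\in F_{\le t}\}$. Then $\Psi(A,\mathcal C)\le R$.

Run step 5 while $2A\notin F_{\le t}$. In that case no candidate has $U'\preceq A$, since this would give $I+U'\preceq2A$. By Lemma 1 there are at most $2R$ purchases, so the phase costs at most $3Rg$.

Summing over phases gives $|n_t|\le12R\cdot\mathrm{OPT}_t$, where $R$ belongs to the current phase. Either $R=1$, or by continuity $R^2=\gamma(Rg)\le\gamma(|n_t|)$. ∎

## E Proof of the lower bound

Let $D=2^h$ be the largest power of two that is at most $\min\{\sqrt d,\log_4K\}$. Then $D\ge2$, and $D$ is at least half of this minimum.

Index $D^2$ coordinates by pairs $(t,a)\in[D]\times\{0,1\}^h$. For a string $s\in\{0,1\}^{D+h-1}$, let $i_t(s)$ be the coordinate $(t,(s_t,\dots,s_{t+h-1}))$. Let $H$ be a $D\times D$ Hadamard matrix. The arms are
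$$x_{s,j}=\sum_{t=1}^DH_{jt}\,e_{i_t(s)},\qquad s\in\{0,1\}^{D+h-1},\ j\in[D].$$
There are $D^22^{D-1}\le4^D\le K$ of them. Since $H^TH=DI$,
$$\frac1D\sum_jx_{s,j}x_{s,j}^T=\sum_te_{i_t(s)}e_{i_t(s)}^T.\tag{3}$$
In particular, the arms span the space. Draw a string $\sigma$ uniformly and put $z_t=e_{i_t(\sigma)}$ for $t\in[D]$. By (3), these targets have $\mathrm{OPT}_D\le1$.

**Lemma 5.** *Let $0=n_0\le n_1\le\dots\le n_D$ be designs, where $n_t$ is a function of $z_1,\dots,z_t$. Then*
$$\sum_{t=1}^D\mathbb E\big[z_t^TV(n_t)z_t\big]\le3\,\mathbb E|n_D|.$$

*Proof.* We have $(x_{s,j}^Tz_t)^2=\mathbf 1\{i_t(s)=i_t(\sigma)\}$. The targets $z_1,\dots,z_r$ reveal exactly the first $r+h-1$ bits of $\sigma$. For $t\ge r$, the window that defines $i_t(\sigma)$ contains $\min\{t-r,h\}$ unrevealed bits. Hence every arm $x$ satisfies
$$\sum_{t=r}^D\mathbb E\big[(x^Tz_t)^2\mid z_1,\dots,z_r\big]\le\sum_{i=0}^{D-1}2^{-\min\{i,h\}}\le2+D2^{-h}=3 .$$
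Multiply by the mass that $n_r-n_{r-1}$ puts on $x$, sum over $x$ and $r$, and take expectations. ∎

**Proof of Theorem 2.** Apply Lemma 5 to the learner's designs, averaged over its own randomness. Meeting the target $z_t$ forces $z_t^TV(n_t)z_t\ge1$. So $\mathbb E|n_D|\ge D/3$. Some $\sigma$ therefore has expected cost at least $D/3$, while $\mathrm{OPT}_D\le1$. ∎

## F Proof of the bounds on sample complexity

Let $V^*$ be the information matrix of a design that attains $\rho_m$. For $t\le m$, $z\in Z_t$ and any $\lambda$, we have $|\lambda^T(z_t^*-z)|\le\Delta_t(z)\|\lambda\|_{V^*}$. By the triangle inequality, for all $z,z'\in Z_t$,
$$(z-z')(z-z')^T\preceq\big(\Delta_t(z)+\Delta_t(z')\big)^2\,V^*.\tag{4}$$
In both upper bounds, the learner passes targets to PODGE and tracks at level $\eta=\frac14$.

### F.1 Proof of Theorem 4(a)

*The learner.* Let $n$ be the current design of PODGE, and define
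$$T=|n|,\qquad b=256\ln\tfrac1\delta+128\,d\ln\big(900(1+T)\big),\qquad\beta=\sqrt{b/32}.$$
The learner makes the burn-in pulls and thereafter tracks the nondecreasing design $bn$. Let $V$ be the information matrix of all $\tau$ pulls so far, and let $\hat\theta$ be the least squares estimate. By Lemma 3,
$$V\succeq bV(n),\qquad\tau\le2bT+23d.\tag{5}$$
On task $t$, repeat the following steps.

1. Let $\hat z$ maximize $z^T\hat\theta$ over $Z_t$, and let $P=\{z\in Z_t:(\hat z-z)^T\hat\theta\le\beta\|\hat z-z\|_{V^{-1}}\}$.
2. If $P=\{\hat z\}$, answer $\hat z$ and move to the next task.
3. Otherwise choose $z\in P$ that maximizes $\omega=\|\hat z-z\|_{V^{-1}}$. Give PODGE the target $u=(\hat z-z)/(4\beta\omega)$, and track the new value of $bn$.

*The favorable event.* Let $\xi$ be the sum of the pulled arms, each multiplied by its noise. The matrix $S_0$ is deterministic. By [1, Theorem 1], with probability at least $1-\delta$, at all times,
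$$\|\xi\|^2_{(S_0+V)^{-1}}\le2\ln\frac1\delta+\ln\frac{\det(S_0+V)}{\det S_0}.$$
We work on this event. We have $\hat\theta-\theta^*=V^{-1}\xi$ and $S_0+V\preceq2V$. Lemma 3 also gives $\operatorname{tr}(S_0^{-1}V)\le\tau/4$. Hence
$$\|\hat\theta-\theta^*\|_V^2\le4\ln\tfrac1\delta+2d\ln\big(1+\tfrac\tau{4d}\big).$$
By (5), $1+\frac{\tau}{4d}\le7(1+T)(1+b/d)$. Apply (2) to $\ln(1+b/d)$ with $c=\frac1{128}$. At every execution of step 1,
$$\|\hat\theta-\theta^*\|_V^2\le4\ln\tfrac1\delta+2d\ln\big(896(1+T)\big)+\tfrac b{64}\le\beta^2 .$$

*Correctness.* We have $(\hat z-z_t^*)^T\hat\theta\le(\hat z-z_t^*)^T(\hat\theta-\theta^*)\le\beta\|\hat z-z_t^*\|_{V^{-1}}$. So $z_t^*\in P$, and every answer is correct.

*Every target is met by $V^*$.* Since $z_t^*\in P$ and $\hat z$ is empirically best,
$$\Delta_t(\hat z)\le(z_t^*-\hat z)^T(\theta^*-\hat\theta)\le\beta\omega .$$
Since $z\in P$, we have $(\hat z-z)^T\theta^*\le2\beta\omega$, so $\Delta_t(z)\le3\beta\omega$. Now (4) gives $uu^T\preceq V^*$. During the first $m$ tasks, the optimum seen by PODGE is therefore at most $\rho_m$. Theorem 1 gives $T\le\Gamma\rho_m$.

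*Every task ends.* When $u$ is created, $\|u\|^2_{V^{-1}}=1/(16\beta^2)=2/b$. If $V(n)\succeq uu^T$ held at that time, (5) would give $\|u\|^2_{V^{-1}}\le1/b$. So every target forces PODGE to open a phase or take a step. Its budgets are positive, more than double each time, and stay at most $2\rho_m$. There are thus finitely many phases, each with finitely many steps by Lemmas 2 and 4.

Substituting $T\le\Gamma\rho_m$ into (5) completes the proof. ∎

### F.2 Proof of Theorem 4(b)

We use phased elimination, as in [11, 25]. Each level $\ell=1,2,\dots$ has its own copy of PODGE, its own tracking rule and its own data. These are created on first use and kept across tasks. Let $b_{t,\ell}=2\ln(4\ell^2t^2|Z_t|^2/\delta)$.

On task $t$, set $P_{t,1}=Z_t$. For $\ell=1,2,\dots$, answer the remaining item if $|P_{t,\ell}|=1$. Otherwise, give level $\ell$ the targets
$$2^{\ell+1}\sqrt{b_{t,\ell}}\,(z-z'),\qquad z,z'\in P_{t,\ell}.$$
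Then compute $\hat\theta$ from the data of level $\ell$. Let $P_{t,\ell+1}$ consist of the items of $P_{t,\ell}$ whose estimated value is within $2^{-\ell-1}$ of the largest.

Fix an independent noise sequence for each level. By induction on $\ell$, these rules define $P_{t,\ell}$ for all $t$, and all pulls of level $\ell$, as functions of the noise at lower levels. Conditionally on that noise, level $\ell$ has a fixed design. Its estimate of $(z-z')^T\theta^*$ is then unbiased and Gaussian, with variance at most $4^{-\ell-1}/b_{t,\ell}$. The error exceeds $2^{-\ell-1}$ with probability at most $2e^{-b_{t,\ell}/2}$. Summed over unordered pairs, tasks and levels, these probabilities total at most $\sum_{t,\ell}\delta/(4\ell^2t^2)<\delta$.

Suppose no such error occurs. By induction, $z_t^*\in P_{t,\ell}$ and every item of $P_{t,\ell}$ has gap at most $2^{1-\ell}$. So all answers are correct and only levels $\ell\le L$ are used. By (4), each target $u$ at level $\ell$ satisfies $uu^T\preceq64\,b_{t,\ell}V^*$. By Theorem 1 and Lemma 3, level $\ell$ makes at most $128\,\Gamma\rho_m\max_{t\le m}b_{t,\ell}+23d$ pulls. Summing over $\ell\le L$ gives the claim. ∎

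### F.3 Proof of Theorem 4(c)

Use the arms and vectors $z_t$ of Appendix E. Let $\theta^*$ be the all-ones vector, and let $Z_t=\{0,z_t\}$ for $t\le m=D$. All gaps equal one, so $\rho_m\le1$ by (3).

Put $\tau_0=\frac D{13}\ln\frac1{4\delta}$. Suppose, for a contradiction, that $\mathbb P(\tau_m\le\tau_0)\ge\frac34$ for every $\sigma$. Halt the learner if it attempts more than $\tau_0$ pulls. Let $n_t$ be the expected pull counts under $\theta^*$ when this halted learner answers task $t$ or stops. Then $n_t$ is nondecreasing, depends only on $z_1,\dots,z_t$, and has $|n_D|\le\tau_0$.

Fix $\sigma$ and $t$, and let $\theta'=\theta^*-2z_t$. Under $\theta'$ all tasks still have unique maximizers, and the best item of $Z_t$ is $0$. Let $E$ be the event that the halted learner answers $z_t$ on task $t$. Then $\mathbb P_{\theta^*}(E)\ge\frac34-\delta\ge\frac12$ and $\mathbb P_{\theta'}(E)\le\delta$.

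The two reward distributions of an arm $x$ have divergence $2(x^Tz_t)^2$. By [14, Lemma 1], the expected total divergence up to a stopping time is at least the binary divergence $\mathrm{kl}$ between the two probabilities of any event decided by that time. Hence
$$2\,z_t^TV(n_t)z_t\ge\mathrm{kl}\big(\mathbb P_{\theta^*}(E),\mathbb P_{\theta'}(E)\big)\ge\tfrac12\ln\tfrac1\delta-\ln2=\tfrac12\ln\tfrac1{4\delta}.$$
Lemma 5 now gives $\tau_0\ge\frac D{12}\ln\frac1{4\delta}$, a contradiction. So some $\sigma$ has $\mathbb P(\tau_m>\tau_0)>\frac14$. The claim follows from $\rho_m\le1$ and $D\ge\frac12\min\{\sqrt d,\log_4K\}$. ∎
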